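\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\RB{\mathbb{R}}
\def\EB{\mathbb{E}}

\title{A Short Proof of Nesterov's Acceleration for Approximate Newton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Newton methods are cheap per step, but they slow down when the Hessian estimate is crude. Ye and Zhang stated that, on quadratic objectives, momentum improves the rate of the expected iterates from $\pi$ to nearly $1-\sqrt{1-\pi}$. We give a short proof with better constants. One elementary identity yields a norm in which every step is a contraction, so the iteration matrix is never decomposed or raised to a power. One hypothesis needs a correction. When the Hessians are random and the solves are also inexact, the error of the solver has to be controlled in the mean. The original argument uses such control implicitly, and a one-dimensional example shows that the statement is false without it.
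\end{abstract}

\section{Introduction}

Training a model often amounts to minimizing an average of losses,
\[
\min_{x\in\RB^d}F(x)=\frac1n\sum_{i=1}^n f_i(x).
\]
For large problems, the Hessian in Newton's method is replaced by a sub-sampled or sketched matrix \cite{roosta,pilanci}. The resulting \emph{approximate Newton} methods converge linearly, at a rate $\pi\in(0,1)$ that measures the quality of the replacement \cite{ylz17}.

Ye and Zhang \cite{yz} combined these methods with Nesterov's momentum \cite{nesterov}. Their main theorem \cite[Section 3.1]{yz} concerns quadratic $F$. It bounds the norm of the expected error after $t$ steps by $2c_1(q+\epsilon_1)^t$ times the initial error. Here $q\approx1-\sqrt{1-\pi}$ and $c_1$ come from a fixed $2\times2$ matrix $T_1$, and $\epsilon_1$ measures the accuracy of the linear solves. Our comments refer to this 2017 text. We have not checked them against the later journal version \cite{ylz20}.

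The argument in \cite{yz} splits the iteration matrix into $2\times2$ blocks, bounds their powers, unrolls the solver errors into a convolution, and estimates the convolution by induction. Its central step, that $T_1$ controls the powers of all the blocks, is asserted without proof. Comparing spectral radii is not enough for this, because a block can fail to be diagonalizable even though $T_1$ is diagonalizable.

Later analyses of momentum on quadratics handle such blocks by explicit formulas for their powers \cite{msj} or by triangular forms \cite{hj}. Their bounds carry a factor linear in $t$. Potential-function proofs avoid the blocks; see \cite{liu} for a concise one and \cite{lw} for general momentum. However, their classical factor $1-1/\sqrt{\kappa}$, with $\kappa$ the condition number, applies to a squared error. The theorem of \cite{yz} needs the corresponding factor for the error itself. We show that a potential function can deliver exactly this rate, together with the constant $c_1$.

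Our contributions are the following.
\begin{itemize}
\item We prove the bound from a single one-step inequality (Lemma~\ref{lem:step} and Theorem~\ref{thm:main}). The proof has no case distinctions and relies on no earlier convergence result. It covers the whole parameter range of \cite{yz} and lowers $2c_1$ to $\sqrt2\,c_1$.
\item We clarify the hypothesis on the solver. Theorem~\ref{thm:main} assumes less than the original argument uses. It gives the printed statement for exact solves with random Hessians, and for inexact solves with a nonrandom Hessian (Corollary~\ref{cor:test}). For random Hessians combined with an arbitrary inexact solver, the printed statement is false (Proposition~\ref{prop:false}), and we give a bound that does hold there.
\end{itemize}

\section{Notation and Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_Q^2=v^TQv$ for $Q\succeq0$. A pair $(a,b)$ of vectors in $\RB^d$ is regarded as a vector in $\RB^{2d}$.

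\subsection{Assumptions}

\paragraph{Assumption 1}
$F$ is quadratic, with Hessian $A\succ0$ of condition number $\kappa$. We put $M=A^{-1/2}$.

\paragraph{Assumption 2}
The approximate Hessians $H^{(t)}$ are positive definite. Given the past, $[H^{(t)}]^{-1}$ has a fixed mean $W$, and for some $0<\pi<1$,
\[
(1-\pi)A^{-1}\preceq W\preceq A^{-1}.
\]

This is the setting of \cite{yz}, where a fresh sample is drawn at each step.

\section{Accelerated Approximate Newton}

From fixed points $x^{(0)}$ and $x^{(1)}$, the method computes, for $t\ge1$,
\[
y^{(t+1)}=(1+\theta)x^{(t)}-\theta x^{(t-1)},\qquad x^{(t+1)}=y^{(t+1)}-p^{(t+1)}.
\]
The direction $p^{(t)}$ is an integrable approximation to $[H^{(t)}]^{-1}g^{(t)}$, where $g^{(t)}=\nabla F(y^{(t)})$. Progress is measured by
\[
z^{(t)}=\bigl(M\nabla F(x^{(t+1)}),\,M\nabla F(x^{(t)})\bigr).
\]

\subsection{Theoretical Analysis}

The analysis rests on the following inequality.

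\begin{lemma}\label{lem:step}
Let $0\preceq P\preceq I$, $Q=I-P$ and $\alpha,\beta\in\RB$. For $a,b\in\RB^d$ put
\[
V_\alpha(a,b)=\|a-\alpha b\|^2+\|a\|_Q^2,\qquad w=(\alpha+\beta)a-\alpha\beta b.
\]
Then $V_\alpha(Pw,a)\le\max\{\alpha^2,\beta^2\}\,V_\alpha(a,b)$.
\end{lemma}

The vector $w$ is symmetric in $\alpha$ and $\beta$, so the same inequality holds for $V_\beta$. When $\alpha$ and $\beta$ are the eigenvalues of the matrix $T_1$ below, the map $(a,b)\mapsto(Pw,a)$ describes the mean of one exact step. A weighted sum of $V_\alpha$ and $V_\beta$ is then a squared norm that this step contracts.

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, take $0<\epsilon_0<1$, $\epsilon_1\ge0$, and
\[
\theta=\frac{1-\sqrt{1-\pi}}{1+\sqrt{1-\pi}}-\epsilon_0,\qquad
T_1=\begin{bmatrix}(1+\theta)\pi&-\theta\pi\\1&0\end{bmatrix}.
\]
The eigenvalues of $T_1$ are real and distinct, and the larger one satisfies
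\[
1-\sqrt{1-\pi}<q<1-\sqrt{1-\pi}+\sqrt{\epsilon_0}.
\]
Let $S_1$ be any real eigenvector matrix of $T_1$, and let $c_1=\|S_1\|\,\|S_1^{-1}\|$. Suppose that
\begin{equation}\label{eq:mean}
\Bigl\|A^{1/2}\,\EB\bigl(p^{(t)}-[H^{(t)}]^{-1}g^{(t)}\bigr)\Bigr\|
\le\frac{\epsilon_1}{4c_1}\,\bigl\|M\,\EB g^{(t)}\bigr\|\qquad(t\ge2).
\end{equation}
Then, for all $t\ge0$,
\begin{equation}\label{eq:rate}
\bigl\|\EB z^{(t)}\bigr\|\le\sqrt2\,c_1\,(q+\epsilon_1)^t\,\bigl\|z^{(0)}\bigr\|.
\end{equation}
\end{theorem}

Appendices~\ref{app:lemma} and~\ref{app:main} contain the complete proofs.

In place of \eqref{eq:mean}, the statement in \cite{yz} has the residual test
\begin{equation}\label{eq:test}
\bigl\|H^{(t)}p^{(t)}-g^{(t)}\bigr\|\le\delta\,\bigl\|g^{(t)}\bigr\|,\qquad
\delta=\frac{\epsilon_1}{12c_1\sqrt\kappa}.
\end{equation}
The argument there uses \eqref{eq:test} only to infer \eqref{eq:mean}, with the smaller constant $(1+\pi)\epsilon_1/(12c_1)$. Theorem~\ref{thm:main} therefore applies whenever that inference is valid. Section~\ref{sec:solver} examines when it is.

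The ingredients of our proof have precedents. Bounding a momentum iteration through an adapted norm is classical \cite{polyak}, and linear recursions for expected iterates are used in \cite{gr,yz}. Let $r$ be the smaller eigenvalue of $T_1$. After rescaling by $q^{-t}$, the exact mean recursion becomes Nesterov's method with momentum $r/q$ for the convex function $\frac12\|u\|_Q^2$. In those variables, $V_r$ is a constant-momentum form of the potential of \cite{nesterov,bt}, and $V_q$ is the familiar mechanical energy (see, e.g., \cite{acr}). Identity~\eqref{eq:var} is a matrix-weighted form of a standard identity for convex combinations (see, e.g., \cite[Fact 2.4]{lw}). What we add is that this one identity contracts both potentials at the exact rate, and that their weighted sum produces $c_1$ without any computation.

\section{Inexact Sub-problem Solvers}\label{sec:solver}

We first return to the residual test. Case (a) below is \eqref{eq:test} read in expectation, with $[H^{(t)}]^{-1}$, $p^{(t)}$ and $g^{(t)}$ replaced by their means. In the other cases \eqref{eq:test} holds on every sample path.

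\begin{corollary}\label{cor:test}
The bound \eqref{eq:rate} holds if \eqref{eq:mean} is replaced by any one of the following conditions, imposed for all $t\ge2$.
\begin{itemize}
\item[(a)] $\|W^{-1}\EB p^{(t)}-\EB g^{(t)}\|\le\delta\|\EB g^{(t)}\|$.
\item[(b)] The solves are exact. In this case one may take $\epsilon_1=0$.
\item[(c)] $H^{(t)}$ is nonrandom, and $p^{(t)}$ is any vector, possibly random, that satisfies \eqref{eq:test}.
\item[(d)] The solver is linear: $p^{(t)}=L^{(t)}g^{(t)}$, where $(H^{(t)},L^{(t)})$ is independent of the past, $\|H^{(t)}L^{(t)}-I\|\le\delta$, and $H^{(t)}\succeq A/3$.
\end{itemize}
\end{corollary}

\begin{proof}
We drop the superscripts.

(a) Put $\rho=W^{-1}\EB p-\EB g$. Since $\|A^{1/2}WA^{1/2}\|\le1$, the left side of \eqref{eq:mean} is
\[
\|A^{1/2}W\rho\|\le\|M\rho\|\le\delta\sqrt\kappa\,\|M\EB g\|.
\]

(b) The left side of \eqref{eq:mean} is zero.

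(c) Here $H=W^{-1}$, so each sample path is a deterministic run that satisfies (a). Apply \eqref{eq:rate} to each path and use $\|\EB z\|\le\EB\|z\|$.

(d) By independence, the vector on the left of \eqref{eq:mean} equals
\[
\EB\bigl[(A^{1/2}H^{-1}A^{1/2})\,M(HL-I)M^{-1}\bigr]\,M\EB g.
\]
The matrix in brackets has norm at most $3\delta\sqrt\kappa=\epsilon_1/(4c_1)$.
\end{proof}

In general, \eqref{eq:test} bounds the mean error of the solver in terms of $\EB\|g^{(t)}\|$, which can be much larger than $\|\EB g^{(t)}\|$. This already happens for the regularized sub-sampled method of \cite{yz} with two convex losses.

\begin{proposition}\label{prop:false}
There is a run that satisfies Assumptions 1 and 2 and passes \eqref{eq:test} on every sample path, for which $q+\epsilon_1<1/4$ but $\|\EB z^{(t)}\|$ is not $o(2^{-t})$. Hence no bound of the form $C(q+\epsilon_1)^t$ holds for it.
\end{proposition}

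\begin{proof}
Let $d=1$, $f_1(x)=x^2$ and $f_2(x)=0$, so that $A=\kappa=1$ and $g^{(t)}=y^{(t)}$. At each step, sample one of the two Hessians uniformly and independently, and add the regularizer $2/3$. Then $1/H^{(t)}$ equals $3/8$ or $3/2$ with equal probability. Thus $W=15/16$ and $\EB|1-1/H^{(t)}|=9/16$.

Take $\pi=\epsilon_1=1/16$ and any $\epsilon_0>0$ small enough that $\theta\ge0$. Then $\theta<1/16$, and $0<\delta\le1/192$ because $c_1\ge1$. Both eigenvalues of $T_1$ are nonnegative, so $q\le(1+\theta)\pi<1/8$.

Start from $x^{(0)}=x^{(1)}\ne0$ and use
\[
p^{(t)}=\bigl(y^{(t)}+\delta|y^{(t)}|\bigr)/H^{(t)},
\]
which satisfies \eqref{eq:test}. We claim that $m_t=\EB|x^{(t)}|$ obeys $m_t\ge m_{t-1}/2$. This is true for $t=1$. If it is true for $t$, then
\[
\EB|y^{(t+1)}|\ge(1+\theta)m_t-\theta m_{t-1}\ge\tfrac{15}{16}m_t,
\qquad
m_{t+1}\ge\bigl(\tfrac9{16}-\delta\bigr)\EB|y^{(t+1)}|\ge\tfrac12m_t.
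\]
The claim follows, and therefore
\[
\bigl|\EB x^{(t+1)}-\tfrac1{16}\EB y^{(t+1)}\bigr|
=\tfrac{15}{16}\,\delta\,\EB|y^{(t+1)}|\ge\delta\,2^{-t}|x^{(0)}|.
\]
If $\|\EB z^{(t)}\|$ were $o(2^{-t})$, the left side would be $o(2^{-t})$ too.
\end{proof}

Our proof still gives a bound under \eqref{eq:test} alone. Let $\nu$ bound the mean of $\|A^{1/2}[H^{(t)}]^{-1}A^{1/2}\|$ given the past. Taking traces shows that $\nu=d$ always works. By \eqref{eq:test}, the left side of \eqref{eq:mean} is at most $\nu\delta\sqrt\kappa\,\EB\|Mg^{(t)}\|$. Inequality~\eqref{eq:one} in Appendix~\ref{app:main} does not use \eqref{eq:mean}, and iterating it gives
\[
\|\EB z^{(t)}\|\le\sqrt2\,c_1q^t\|z^{(0)}\|
+\frac{\nu\epsilon_1}{8}\sum_{i=1}^tq^{t-i}\,\EB\|Mg^{(i+1)}\|.
\]

\section{Conclusion}

On a quadratic objective, the mean of an exact accelerated approximate Newton step contracts an explicit norm by the factor $q$. The triangle inequality then absorbs the error of the solver. This proves the bound of Ye and Zhang with a smaller constant, provided the solver error is controlled in the mean. A residual test on each sample path does not by itself provide that control when the Hessians are random.

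\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:lemma}

The matrices $P$ and $Q$ commute and sum to $I$. Expanding the squares therefore gives
\begin{equation}\label{eq:var}
\|P\xi+Q\eta\|^2+\|\xi-\eta\|_{PQ}^2=\|\xi\|_P^2+\|\eta\|_Q^2
\qquad(\xi,\eta\in\RB^d).
\end{equation}
Take $\xi=\beta(a-\alpha b)$ and $\eta=-\alpha a$, so that $\xi-\eta=w$ and $P\xi+Q\eta=Pw-\alpha a$. Since $PQ-PQP=QPQ\succeq0$,
\[
V_\alpha(Pw,a)\le\|Pw-\alpha a\|^2+\|w\|_{PQ}^2
=\beta^2\|a-\alpha b\|_P^2+\alpha^2\|a\|_Q^2.
\]
As $P\preceq I$, the right side is at most $\max\{\alpha^2,\beta^2\}V_\alpha(a,b)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The eigenvalues.}
With $q_*=1-\sqrt{1-\pi}$, the characteristic polynomial of $T_1$ is
\[
\lambda^2-(1+\theta)\pi\lambda+\theta\pi=(\lambda-q_*)^2-\epsilon_0\pi(1-\lambda).
\]
It is negative at $q_*$, so its roots satisfy $r<q_*<q$, and $(q-q_*)^2=\epsilon_0\pi(1-q)<\epsilon_0$. Since $|\theta|<1$, we have $q+r=(1+\theta)\pi>0$. Hence $|r|<q$.

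\paragraph{The norm.}
Put $P=(I-A^{1/2}WA^{1/2})/\pi$ and $Q=I-P$. Assumption 2 says that $0\preceq P\preceq I$. Rescale $S_1$ so that $\|S_1\|=1$ and $\|S_1^{-1}\|=c_1$. The rows of $S_1^{-1}$ are left eigenvectors of $T_1$, so they have the form $\gamma(1,-r)$ and $\gamma'(1,-q)$. For $z=(a,b)$ define
\[
N(z)^2=\gamma^2V_r(z)+\gamma'^2V_q(z)
=\|(S_1^{-1}\otimes I)z\|^2+(\gamma^2+\gamma'^2)\|a\|_Q^2.
\]
This quadratic form is positive definite, so $N$ is a norm. The numbers $\gamma,\gamma'$ make up the first column of $S_1^{-1}$, so $\gamma^2+\gamma'^2\le c_1^2$. Therefore
\begin{equation}\label{eq:equiv}
\|z\|\le N(z)\le\sqrt2\,c_1\|z\|.
\end{equation}

\paragraph{One step.}
Fix $t\ge1$ and write $\EB z^{(t-1)}=(a,b)$. Put
\[
v=M\,\EB g^{(t+1)}=(1+\theta)a-\theta b,\qquad
e=A^{1/2}\,\EB\bigl(p^{(t+1)}-[H^{(t+1)}]^{-1}g^{(t+1)}\bigr).
\]
We have $M\nabla F(x^{(t+1)})=Mg^{(t+1)}-A^{1/2}p^{(t+1)}$. By Assumption 2, its mean is $v-A^{1/2}WA^{1/2}v-e$. Thus
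\[
\EB z^{(t)}=(Pw,a)-(e,0),\qquad w=\pi v=(q+r)a-qr\,b.
\]
Lemma~\ref{lem:step}, applied with $(\alpha,\beta)=(r,q)$ and with $(\alpha,\beta)=(q,r)$, gives $N(Pw,a)\le qN(a,b)$. By the triangle inequality and \eqref{eq:equiv},
\begin{equation}\label{eq:one}
N(\EB z^{(t)})\le q\,N(\EB z^{(t-1)})+\sqrt2\,c_1\|e\|.
\end{equation}
Since $|\theta|<1$, we have $\|v\|\le\sqrt5\,\|(a,b)\|\le\sqrt5\,N(a,b)$. So \eqref{eq:mean} bounds the last term of \eqref{eq:one} by $\frac{\sqrt{10}}4\epsilon_1N(a,b)$, and
\[
N(\EB z^{(t)})\le(q+\epsilon_1)\,N(\EB z^{(t-1)}).
\]
Iterating this inequality and applying \eqref{eq:equiv} at both ends proves \eqref{eq:rate}. \qed

\end{document}
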